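# Approximating Every Convex Set Beyond the Polytope Rate Using Sublinear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinet proved that the convex bodies represented by sublinear log-sum-exp networks are dense for the Hausdorff distance. We give a sharp quantitative form of this theorem. With $m$ neurons in one layer, the worst-case error in $\mathbb R^d$ has exactly the order $m^{-2/(d-1)}$ known for polytopes. Pooling the neurons into groups leaves the class of representable sets unchanged, and lowers the error to $E_m=o(m^{-2/(d-1)})$ for **every** convex body. More precisely, $\sum_m m^{-1}(m^{2/(d-1)}E_m)^\alpha$ converges when $\alpha>\max\{2,(d-1)/2\}$, and this threshold is optimal in every dimension.

## 1 Introduction

### 1.1 Approximation of Convex Sets

A convex body in $\mathbb R^d$ lies within Hausdorff distance $O(m^{-2/(d-1)})$ of a polytope with $m$ facets [1] or $m$ vertices [2]. This order is exact for every $C^2$ body of positive curvature [3]. Curved approximants can be expected to do better on smooth bodies. However, a general body may have flat parts, edges, and curvature that degenerates or oscillates at every scale.

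In one variable, a gain without additional regularity is known. Popov and Petrushev [4] showed that rational functions of degree $m$ approximate each continuous convex function with error $o(1/m)$, although the worst-case order is $1/m$. Their theorem does not require the approximants to be convex.

### 1.2 Neural Representations of Convex Sets

Log-sum-exp networks are universal approximators of convex functions [5]. Martinet [6] introduced a sublinear version, which serves as a gauge or support function and is used for shape optimization in [6, 7]. The main theorem of [6] states that the resulting bodies are dense. It gives no rate, and its proof passes through a polytope.

Later results for related architectures also rely on maxima of affine functions. Examples are the universality theorem of [8] for gradients of homogeneous convex functions, and the Sobolev rates of [9] for $C^{1,1}$ convex functions. To our knowledge, the best bound available for sublinear networks on arbitrary bodies is the $O(m^{-2/(d-1)})$ obtained by combining [6] with [1, 2].

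### 1.3 Main contributions

We allow the network of [6] to be evaluated in a factored, two-layer form, and we count its weight vectors. For both representations, we show that:

(i) every convex body is approximated with error $o(m^{-2/(d-1)})$;

(ii) this gain satisfies a summability estimate, uniformly in the body;

(iii) the threshold exponent in that estimate is optimal, with no restriction on the weights;

(iv) the factored form is necessary, since the exact worst-case order for one layer is $m^{-2/(d-1)}$.

## 2 Approximation of convex sets using neural networks

### 2.1 Gauge and support functions

Let $d\ge2$ and $n=d-1$. We write $B$ for the closed unit ball, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb S$. Functions on $\mathbb S$ are identified with their positively homogeneous extensions. Let $\mathcal K$ be the set of convex bodies having $0$ as an interior point.

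We fix one of the two representations, gauge or support. A sublinear function $q$ that is positive on $\mathbb S$ then represents a body $\Omega_q\in\mathcal K$. All statements below hold for either choice.

**Proposition 2.1.** *Let $K=\Omega_h$ satisfy $R^{-1}B\subset K\subset RB$. If one of the numbers $d_H(K,\Omega_q)$ and $\|q-h\|_\infty$ is at most $1/(2R)$, then the other is at most $2R^2$ times as large.*

*Proof.* For support functions the two numbers are equal [10, Lemma 1.8.14]. For gauges, note that $R^{-1}\le h\le R$ on $\mathbb S$. Comparing radial functions gives $d_H(K,\Omega_q)\le\|1/q-1/h\|_\infty$, which proves one direction. If $\delta=d_H(K,\Omega_q)\le1/(2R)$, comparing support functions gives $(1-R\delta)K\subset\Omega_q\subset(1+R\delta)K$. Hence $|q-h|\le2R\delta h$. ∎

### 2.2 Grouped sublinear networks

We call the networks of [6] *plain*. A plain network with $m$ neurons and scale $\beta>0$ is

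$$p(u)=\beta\log\sum_{i=1}^m e^{w_i\cdot u},\qquad u\in\mathbb S. \tag{1}$$

Its extension is sublinear and smooth away from $0$ [6, Proposition 2.4]. We call $b_i=\beta w_i$ its *slopes*.

Now split the neurons into disjoint groups $I_1,\dots,I_J$, and choose $\gamma>0$ and positive integers $\lambda_j$. The corresponding *grouped network with $m$ neurons* is

$$q(u)=\gamma\log\sum_{j=1}^J\Big(\sum_{i\in I_j}e^{w_i\cdot u}\Big)^{\lambda_j}=\gamma\log\sum_{j=1}^Je^{p_j(u)/\gamma}. \tag{2}$$

Here $p_j$ is the plain network with weights $(w_i)_{i\in I_j}$ and scale $\beta_j=\gamma\lambda_j$. Like (1), it has $O(md)$ parameters and is evaluated in $O(md)$ operations. The choice $\lambda_j=1$ gives back (1).

**Proposition 2.2.** *Every grouped network equals a plain network of scale $\gamma$, with possibly more neurons. In particular, it is sublinear and smooth away from $0$. Moreover, a maximum of plain networks with $m$ neurons in total is a uniform limit on $\mathbb S$ of grouped networks with $m$ neurons.*

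*Proof.* Expanding the powers in (2) gives a sum of exponentials of linear forms, with repetitions. For the last claim, let the given networks have scales $\beta_j$. Use each as a group, set $\lambda_j=\lceil\beta_j/\gamma\rceil$, and let $\gamma\to0$. ∎

**Remark 2.1.** Grouped networks therefore describe the same class $\mathcal K^{\rm NN}$ as in [6]. Nesting log-sum-exp functions is an old device, used for instance in nested logit models [11]. There the inner scales are smaller than the outer one, whereas we need them larger.

### 2.3 Quantitative universal approximation

For $m\ge2$, let $E_m(K)$ be the infimum of $d_H(K,\Omega_q)$ over positive grouped networks with at most $m$ neurons. Define $E_m^{\rm plain}(K)$ in the same way with plain networks. The theorem of [6] says that these numbers tend to $0$.

**Theorem 2.1.** *Let $\alpha\ge2$ and $\alpha>(d-1)/2$. Every convex body with $R^{-1}B\subset K\subset RB$ satisfies*

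$$\sum_{m\ge2}\frac1m\Big(m^{2/(d-1)}E_m(K)\Big)^\alpha\le C(d,\alpha,R). \tag{3}$$

*Groups of at most $2^{d-1}$ neurons suffice. In particular,*

$$E_m(K)=o\big(m^{-2/(d-1)}\big)\qquad\text{for every }K\in\mathcal K.$$

*Moreover, $E_m(K)\le m^{-2/(d-1)}(\log m)^{-1/\alpha}$ for all $m$ outside a set of logarithmic density zero.*

*Sketch of proof.* In a chart, $K$ is described by a convex function. Minty's parametrization [12] turns the graph of its subdifferential into the gradient of a $C^{1,1}$ function. By an estimate of Dorronsoro's type [13], this function is nearly quadratic on most dyadic cubes.

Where the quadratic is well conditioned, one group of $2^{d-1}$ neurons follows the target on the cube and stays almost below it everywhere. Where it is not, we change affine coordinates and restart with cubes of half the total volume. The restarts therefore contribute a geometric series.

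This is a stopping-time construction in the spirit of [14], followed by adaptive refinement as in [15]. The idea that degenerate regions are cheap in either the primal or the dual variable appears for polytopes in [16]. The details are in Appendices B.1–B.4. ∎

**Theorem 2.2.** *Let $d\ge2$.*

*(i) Every $K\in\mathcal K$ satisfies $E^{\rm plain}_m(K)=O(m^{-2/(d-1)})$. There are $K\in\mathcal K$ and $c>0$ with $E^{\rm plain}_m(K)\ge c\,m^{-2/(d-1)}$ for all $m\ge2$.*

*(ii) If $0<\alpha<\max\{2,(d-1)/2\}$, the series (3) diverges for some $K\in\mathcal K$.*

*(iii) For every positive sequence $\delta_m\to0$, some $K\in\mathcal K$ satisfies $E_m(K)\ge\delta_m m^{-2/(d-1)}$ for infinitely many $m$.*

*Sketch of proof.* A crease in the target forces the outer scale to be at most a multiple of the error. In a plain network, each neuron then matters only on a small cap of the curved part, which gives (i).

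For (ii) and (iii), we add many small bumps of curvature $a$. For any $\eta>0$, a group of $l$ neurons can reproduce only $O(a^{-\eta}l)$ of them. We superpose such bumps at widely separated scales, which is compatible with convexity when their Hessians are square summable in $L^2$. The details are in Appendices B.5–B.7. ∎

**Remark 2.2.** For $d\le4$, which covers the experiments in [6], the series (3) converges for all convex bodies if and only if $\alpha\ge2$.

## 3 Discussion

A plain network has one scale for the whole body, so a single crease limits its accuracy on all the curved parts. Groups let each region use its own scale while keeping exact convexity and smoothness.

**Limitations.** The endpoint $\alpha=(d-1)/2$ remains open for $d\ge5$. The gain concerns the factored form (2), whose expansion as a plain network can be much wider; Theorem 2.2(i) shows that this is unavoidable. We do not track the dependence of the constants on $d$, and we do not study training.

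## 4 Conclusion

We replaced the density theorem for sublinear networks by an estimate that holds for all convex bodies, improves on the polytope rate, and has an optimal threshold exponent. It would be interesting to know whether further layers can lower this threshold.

## A Reminder of convex analysis

We denote convex conjugation by a star.

**Proposition A.1** ([12, 17]). *Let $g:\mathbb R^n\to\mathbb R$ be convex and $F=(g+|\cdot|^2/2)^*$. Then $F$ is convex and $C^1$, and $F^*=g+|\cdot|^2/2$. Both $\nabla F$ and $\mathrm{id}-\nabla F$ are monotone and $1$-Lipschitz. Finally, $y\in\partial g(x)$ if and only if $\nabla F(x+y)=x$.*

**Proposition A.2** ([2]). *Every convex body contained in $RB\subset\mathbb R^d$ is within Hausdorff distance $C(d)Rm^{-2/n}$ of the convex hull of $m$ points.*

We also use two elementary facts. First, $b$ is a subgradient of a sublinear function $h$ at $V$ if and only if $b\cdot W\le h(W)$ for all $W$, with equality at $V$. Second, if $\Phi=\beta\log\sum_ie^{G_i/\beta}$, the numbers $\mu_i=e^{(G_i-\Phi)/\beta}$ sum to $1$, and

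$$D^2\Phi=\sum_i\mu_iD^2G_i+\beta^{-1}\operatorname{Cov}_\mu(\nabla G_i). \tag{4}$$

## B Proofs

Let $e_m(h)$ be the infimum of $\|q-h\|_\infty$ over grouped networks with at most $m$ neurons. The constant $1$ is a network with two neurons, so $e_m(h)$ and $E_m(\Omega_h)$ are at most $R$ for $m\ge2$. By Proposition 2.1 they are comparable, with constants depending only on $R$. The same holds for plain networks. We therefore work with functions.

In B.1–B.4, the constants $c,C>0$ depend only on $d$ and $\alpha$ unless stated otherwise, and $\alpha$ is as in Theorem 2.1. A *quadratic* is a polynomial of degree at most $2$.

### B.1 Approximation by one group

**Proposition B.1.** *Let $h$ be sublinear, $u_0\in\mathbb S$, $b\in\mathbb R^d$, $\beta,\delta>0$ and $A\ge1$. Let $V(\xi,\sigma)=M\xi+\sigma u_0$ be a linear isomorphism from $\mathbb R^n\times\mathbb R$ to $\mathbb R^d$, and put $\tilde h(\xi,\sigma)=(h(V)-b\cdot V)/\beta$. Assume that $\|M\|\le A\delta$ and*

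$$\big|\tilde h(\xi,1)-|\xi|^2/2\big|\le A(\delta^4+\delta|\xi|^3)\qquad\text{for }|\xi|\le16n. \tag{5}$$

*If $\delta$ is small enough in terms of $A$ and $d$, there is a plain network $p$ with $2^n$ neurons such that, with $C=C(A,d)$:*

- *$p\le h+C\beta\delta^4$ on $\mathbb S$;*
- *$p\ge h-C\beta\delta^4$ at the unit vectors in the directions $V(\xi,1)$, $|\xi|\le A\delta$.*

*Proof.* Take the scale $\beta$ and the slopes $b_s$, $s\in\{-1,1\}^n$, defined by

$$b_s\cdot V=b\cdot V+\beta\,s\cdot\xi-\beta n(\log2)\,u_0\cdot V.$$

Then

$$\tilde p:=\frac{p(V)-b\cdot V}{\beta}=|V|\sum_{k=1}^n\log\cosh\frac{\xi_k}{|V|}+n(\log2)\big(|V|-u_0\cdot V\big).$$

**Case 1: $|\xi|<16n\sigma$.** By homogeneity, take $\sigma=1$. Then $\big||V|-1\big|\le A\delta|\xi|\le1/2$ and $0\le|V|-u_0\cdot V\le|M\xi|^2$. Hence

$$\tilde p=\sum_k\log\cosh\xi_k+O(\delta|\xi|^3+\delta^2|\xi|^2).$$

For $|\xi|\le16n$ we have $c|\xi|^4\le|\xi|^2/2-\sum_k\log\cosh\xi_k\le|\xi|^4$. By (5) and Young's inequality,

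$$\tilde p-\tilde h\le-c|\xi|^4+C(\delta^4+\delta^2|\xi|^2+\delta|\xi|^3)\le C\delta^4.$$

The same estimates give $\tilde p-\tilde h\ge-C\delta^4$ for $|\xi|\le A\delta$. Dividing by $|V|\ge1/2$ gives the bounds on the sphere.

**Case 2: $|\xi|\ge16n\sigma$.** Since $|V|\le|\xi|+|\sigma|$, we have $\tilde p\le3n(|\xi|+|\sigma|)$.

Choose $\xi_0$ with $|\xi_0|=8n$ and $\xi_0\cdot\xi=8n|\xi|$. Let $(\zeta,\zeta')$ be a subgradient of $\tilde h$ at $(\xi_0,1)$. Difference quotients of step $\sqrt\delta$ in (5) give $\zeta=\xi_0+O(\sqrt\delta)$. Consequently $\zeta'=\tilde h(\xi_0,1)-\zeta\cdot\xi_0=-32n^2+O(\sqrt\delta)$, and

$$\tilde h(\xi,\sigma)\ge8n|\xi|-32n^2\sigma-C\sqrt\delta(|\xi|+|\sigma|)\ge(4n-C\sqrt\delta)(|\xi|+|\sigma|).$$

Thus $\tilde p\le\tilde h$ for small $\delta$. ∎

### B.2 Approximation by quadratics at all scales

For a cube $Q\subset\mathbb R^n$ with center $z_Q$ and side $r$, define

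$$\omega(F,Q)=\inf_{P\text{ quadratic}}\ \sup_{z\in\mathbb R^n}\frac{|F(z)-P(z)|}{r^2+|z-z_Q|^3/r}.$$

The next estimate is a variant of Dorronsoro's theorem [13]. We prove the form that we need.

**Proposition B.2.** *If $\nabla F$ is $1$-Lipschitz on $\mathbb R^n$, then for every cube $Q_0$,*

$$\sum_Q|Q|\,\omega(F,Q)^\alpha\le C|Q_0|,$$

*where $Q$ runs over the dyadic subcubes of $Q_0$.*

*Proof.* By scaling, take $Q_0=[0,1]^n$. We first prove the estimate for

$$\omega_0(Q)=r^{-2}\inf_P\sup_{3Q}|F-P|,$$

which is bounded by $C$ for all cubes.

Subtract an affine function from $F$ and multiply by a cutoff equal to $1$ on $3Q_0$. This gives a compactly supported $G$ with $D^2G$ bounded by $C$ in $L^2$ and $L^\infty$. Fix $\varphi\in C_c^\infty$ with $\hat\varphi(\xi)=1+O(|\xi|^3)$. For $j\ge0$, set

$$G_j=G*2^{jn}\varphi(2^j\cdot),\qquad H_j=\big(4^j(G_{j+1}-G_j),\ 2^{-j}D^3G_j\big).$$

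Then $|H_j|\le C$. For $0\le l\le n$, the Fourier transform of $2^{-jl}D^lH_j$ is bounded by

$$C\min\{|2^{-j}\xi|,|2^{-j}\xi|^{-1}\}\,|\xi|^2|\hat G(\xi)|.$$

Plancherel's theorem gives $\sum_j\|2^{-jl}D^lH_j\|_{L^2}^2\le C$.

For each dyadic cube $Q\subset\mathbb R^n$ of side $2^{-j}\le1$, put $t_Q=\sup_Q|H_j|$. The Sobolev inequality on each cube gives $\sum|Q|t_Q^2\le C$. Since $\alpha\ge2$ and $t_Q\le C$, also $\sum|Q|t_Q^\alpha\le C$.

Let $Q\subset Q_0$ have side $2^{-j}$. Write $G=G_j+\sum_{i\ge0}(G_{j+i+1}-G_{j+i})$ and replace $G_j$ by its Taylor quadratic. This gives

$$\omega_0(Q)\le C\sum_{i\ge0}4^{-i}\max\{t_{Q'}:Q'\subset3Q\text{ of side }2^{-j-i}\}.$$

By Minkowski's inequality and $\alpha>n/2$,

$$\Big(\sum_{Q\subset Q_0}|Q|\,\omega_0(Q)^\alpha\Big)^{1/\alpha}\le C\sum_i4^{-i}2^{in/\alpha}\le C.$$

To pass to $\omega$, let $Q^i$ be the $i$-th dyadic ancestor of $Q$, and $P_i$ a best quadratic approximation of $F$ on $3Q^i$. On that cube,

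$$|P_{i+1}-P_i|\le C4^ir^2\big(\omega_0(Q^i)+\omega_0(Q^{i+1})\big).$$

As $P_{i+1}-P_i$ is quadratic, the same bound with $4^l$ in place of $4^i$ holds on $3Q^l$ for $l\ge i$. Hence, on $3Q^l$,

$$|F-P_0|\le C4^lr^2\sum_{i\le l}\omega_0(Q^i)\le C8^lr^2\sum_{i\ge0}2^{-i}\omega_0(Q^i).$$

Since $3Q^l\supset B(z_Q,2^lr)$, it follows that $\omega(F,Q)\le C\sum_i2^{-i}\omega_0(Q^i)$.

Only $i$ generations of cubes $Q\subset Q_0$ have $Q^i\not\subset Q_0$. So $\sum_{Q\subset Q_0}|Q|\,\omega_0(Q^i)^\alpha\le C(1+i)$. Minkowski's inequality concludes the proof. ∎

### B.3 A tree of affine cells

Let $h$ be sublinear with $\|h\|_\infty\le1$. The sphere is covered by the radial projections of the $2d$ facets of $[-1,1]^d$, and by symmetry we treat one of them. The function $f(x)=h(x,1)$ is convex and $1$-Lipschitz. Let $\Gamma=\{(x,y):y\in\partial f(x)\}$.

For an invertible matrix $T$, put

$$f_T=f\circ T^{-1},\qquad F_T=(f_T+|\cdot|^2/2)^*,\qquad z_T(x,y)=Tx+T^{-\top}y.$$

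By Proposition A.1, $z_T:\Gamma\to\mathbb R^n$ is a bijection. Its inverse is given by

$$Tx=\nabla F_T(z),\qquad T^{-\top}y=z-\nabla F_T(z). \tag{6}$$

A *cell* is a pair $\mathfrak c=(T,Q)$, where $Q$ is a closed cube. We denote its side by $r$ and call $r^n$ its volume. We set

$$\Gamma(\mathfrak c)=z_T^{-1}(Q),\qquad\ell(\mathfrak c)=\|T^{-1}\|\,r.$$

Let $X(\mathfrak c)$ be the set of $x\in[-1,1]^n$ such that $(x,y)\in\Gamma(\mathfrak c)$ for some $y$. By (6), both $Tx$ and $T^{-\top}y$ vary by at most $\sqrt n\,r$ on $\Gamma(\mathfrak c)$.

Let $\tau\in(0,1/2]$ be a constant, fixed below. A cell is *thin* if, for some unit vector $e$, one of $e\cdot Tx$ and $e\cdot T^{-\top}y$ varies by at most $\tau^2r$ on $\Gamma(\mathfrak c)$.

The root of the tree is $(I,[-2,2]^n)$, for which $X(\mathfrak c)=[-1,1]^n$. The children of a cell are defined as follows.

**Cells that are not thin.** Keep $T$ and split $Q$ into its $2^n$ dyadic subcubes.

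**Thin cells.** Take an orthogonal matrix $O$ with $Oe=e_1$, and set

$$T'=\operatorname{diag}(\tau^{\pm1},1,\dots,1)\,OT.$$

We use $\tau^{-1}$ if $e\cdot Tx$ has small variation, and $\tau$ otherwise. On $\Gamma(\mathfrak c)$, the first coordinate of $z_{T'}$ then varies by at most $(\sqrt n+1)\tau r$. The other coordinates are those of $Oz_T$, and vary by at most $\sqrt n\,r$.

Thus $z_{T'}(\Gamma(\mathfrak c))$ is covered by at most $C_0\tau^{1-n}$ cubes $Q'$ of side $\tau r$, where $C_0\ge1$ depends only on $n$. The children are the cells $(T',Q')$. We fix $\tau=1/(2C_0)$, so that their total volume is at most $r^n/2$.

In both cases there are at most $C$ children. They cover $\Gamma(\mathfrak c)$, have sides at most $r/2$, and have total volume at most $r^n$. Also, $\ell$ does not increase from parent to child, so $\ell\le4$.

Define $a(\mathfrak c)=1$ for thin cells, and otherwise

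$$a(\mathfrak c)=\min\{1,\ \ell(\mathfrak c)+\omega(F_T,Q)\}.$$

**Proposition B.3.** *We have $\sum_{\mathfrak c}r^na(\mathfrak c)^\alpha\le C$.*

*Proof.* Call the root and the children of thin cells *top cells*. A top cell of side $r_0$ generates a family of dyadic subcubes with the same $T$, stopped at the first thin ones. These families partition the tree.

The thin cubes of one family do not overlap. Their total volume is therefore at most $r_0^n$, and that of their children is at most $r_0^n/2$. Summing a geometric series, the total volume of all top cells is at most $2\cdot4^n$.

Within one family, $\ell\le4r/r_0$. Together with Proposition B.2 and the bound for thin cubes, this shows that the family contributes at most $Cr_0^n$. ∎

**Proposition B.4.** *For every cell, with $a=a(\mathfrak c)$, there is a plain network $p$ with at most $2^n$ neurons such that:*

- *$p\le h+Car^2$ on $\mathbb S$;*
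- *$p\ge h-Car^2$ at the unit vectors in the directions $(x,1)$, $x\in X(\mathfrak c)$.*

*Proof.* If $X(\mathfrak c)$ is empty, take any linear minorant of $h$. Otherwise fix $(x_0,y_0)\in\Gamma(\mathfrak c)$ with $x_0\in X(\mathfrak c)$.

Consider the linear form $p$ with $p(x,1)=f(x_0)+y_0\cdot(x-x_0)$, which is a network with one neuron. The convex function $h-p$ has a local minimum $0$ at $(x_0,1)$, so $p\le h$ everywhere. For $(x,y)\in\Gamma(\mathfrak c)$,

$$f(x)-p(x,1)\le T^{-\top}(y-y_0)\cdot T(x-x_0)\le nr^2.$$

This proves the claim when $a$ exceeds any fixed constant. We may therefore assume that $a$ is small. Then the cell is not thin, $\ell\le a$, and there is a quadratic $P$ such that $F=F_T$ satisfies

$$|F(z)-P(z)|\le a(r^2+|z-z_Q|^3/r)\qquad\text{on }\mathbb R^n. \tag{7}$$

**Step 1: the Hessian $H$ of $P$ is well conditioned.** Second differences in (7) give $\|H\|\le C$. Difference quotients of step $\sqrt a\,r$ then give $|\nabla F-\nabla P|\le C\sqrt a\,r$ on $Q$.

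Let $He=\mu e$ with $|e|=1$. Monotonicity of $\nabla F$ gives $\mu\ge-C\sqrt a$. Since the cell is not thin, $\tau^2\le\sqrt n|\mu|+C\sqrt a$. Hence $\mu\ge\kappa:=\tau^2/(2\sqrt n)$. The same argument for $\mathrm{id}-\nabla F$ gives $\mu\le1-\kappa$.

**Step 2: back to $f_T$.** Let $z$ satisfy $t:=r+|z-z_Q|\le a^{-2/3}r$, and put $\zeta=\nabla P(z)$. On $B(z,t)$, (7) gives

$$|F-P|\le9at^3/r<\kappa t^2/4.$$

The function $w\mapsto\zeta\cdot w-P(w)$ is maximal at $z$, and is smaller by at least $\kappa t^2/2$ on $\partial B(z,t)$. So the concave function $w\mapsto\zeta\cdot w-F(w)$ attains its global maximum in $B(z,t)$. It follows that $|F^*(\zeta)-P^*(\zeta)|\le9at^3/r$.

For any $z$, Step 1 gives $t\le C(r+|\nabla P(z)-Tx_0|)$. Hence the quadratic $g=P^*-|\cdot|^2/2$ satisfies

$$|f_T(\zeta)-g(\zeta)|\le Ca\big(r^2+|\zeta-Tx_0|^3/r\big)\quad\text{for }|\zeta-Tx_0|\le ca^{-2/3}r. \tag{8}$$

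Its Hessian $S=H^{-1}-I$ has spectrum in $[\kappa,1/\kappa]$.

**Step 3: rescaling.** Put $\nu=|(x_0,1)|\in[1,\sqrt d]$ and

$$\delta=\sqrt a,\qquad\beta=\frac{r^2}{\nu a},\qquad u_0=\frac{(x_0,1)}\nu,\qquad M\xi=\frac r{\nu\delta}\big(T^{-1}S^{-1/2}\xi,\,0\big).$$

Then $\|M\|\le C\ell/\delta\le C\delta$, and

$$h(u_0+M\xi)=\nu^{-1}f_T\big(Tx_0+r\delta^{-1}S^{-1/2}\xi\big).$$

With $g$ in place of $f_T$, the right side equals $\beta|\xi|^2/2+b\cdot(u_0+M\xi)$ for some $b\in\mathbb R^d$. For small $a$, (8) applies to all $|\xi|\le16n$ and gives (5) with $A\le C$. The points of $X(\mathfrak c)$ correspond to $|\xi|\le C\delta$. Since $\beta\delta^4\le ar^2$, Proposition B.1 gives the result. ∎

### B.4 Proof of Theorem 2.1

By scaling, assume $\|h\|_\infty\le1$, so that $e_m(h)\le1$. Consider the $2d$ trees together. For $k\ge0$, let $N_k$ be the number of cells with $a(\mathfrak c)r^2>4^{-k}$. It is finite, and the roots are counted.

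Descending the trees, every direction is covered by a cell that is not counted but whose parent is. There are at most $CN_k$ such cells. Take the maximum of the networks that Proposition B.4 provides for them. By Proposition 2.2, there is $C_1\ge1$ such that

$$e_m(h)\le C_14^{-k}\qquad\text{whenever }m\ge C_1N_k.$$

Thus $e_m(h)^\alpha\le C\sum_k4^{-k\alpha}\mathbf 1_{\{m<C_1N_k\}}$. With $\rho=2\alpha/n>1$, this gives

$$\sum_mm^{\rho-1}e_m(h)^\alpha\le C\sum_k(2^{-kn}N_k)^\rho. \tag{9}$$

For $j\in\mathbb Z$ and $i\ge0$, let $v_{j,i}$ be the total volume of the cells with $2^{-j}\le r<2^{1-j}$ and $a(\mathfrak c)>4^{-i-1}$. None of these cells descends from another, so $v_{j,i}\le C$. Put

$$\Sigma_k=\sum_{i\ge0}2^{-in\rho}v_{k-i,i}.$$

Since $2^{-in\rho}=4^{-i\alpha}$, Proposition B.3 gives $\sum_k\Sigma_k\le C$.

Every cell counted by $N_k$ contributes to some $v_{k-i,i}$. For $t>0$, separating the terms with $2^{-in}\le t$ from the others yields

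$$2^{-kn}N_k\le\sum_{i\ge0}2^{-in}v_{k-i,i}\le Ct+t^{1-\rho}\Sigma_k.$$

The choice $t=\Sigma_k^{1/\rho}$ bounds (9) by $C\sum_k\Sigma_k\le C$. This proves (3).

Since $E_m$ is nonincreasing, $(m^{2/n}E_m)^\alpha$ is at most $C$ times the part of the series with indices in $(m/2,m]$. It therefore tends to $0$. Finally, by (3), the sum of $1/(m\log m)$ over the $m$ with $E_m>m^{-2/n}(\log m)^{-1/\alpha}$ is finite. By Kronecker's lemma, these $m$ have logarithmic density zero. ∎

### B.5 Creases and the proof of Theorem 2.2(i)

Let $h_*(V)=|V|+\max\{-V_d,0\}$. This is the support function of the sum of a ball and a segment, and the gauge of the polar of that body.

**Proposition B.5.** *Suppose that $h\le3$ on $\mathbb S$ and that $h=h_*$ where $|u_d|\le1/2$. If $0<\varepsilon\le2^{-9}$ and a grouped network satisfies $\|q-h\|_\infty\le\varepsilon$, then $\gamma\le2^{11}\varepsilon$.*

*Proof.* Write $q$ as a plain network of scale $\gamma$. Its slopes have norm at most $4$, since $b_i\cdot u\le q(u)\le4$ on $\mathbb S$.

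Along the circle $t\mapsto(\cos t,0,\dots,0,\sin t)$, formula (4) gives $q''\le4+16/\gamma$. The second difference of $h$ at $0$ with step $t=16\varepsilon$ is $\sin t\ge8\varepsilon$. Hence

$$8\varepsilon\le4\varepsilon+256\varepsilon^2(4+16/\gamma),$$

which gives the claim. ∎

*Proof of Theorem 2.2(i).* For the upper bound, apply Proposition A.2 to the body with support function $h$. Use the $m$ points as slopes and let $\beta\to0$.

For the lower bound, let $p$ be a plain network with $m$ neurons and $\|p-h_*\|_\infty\le\varepsilon\le2^{-9}$. Let $b_i^+$ be the slope $b_i$ with its last coordinate replaced by its positive part. Write $b_i^+=|b_i^+|u_i$ with $u_i$ in the closed upper hemisphere $\mathbb S^+$. Then $|b_i^+|\le1+\varepsilon$, because $|b_i^+|=b_i\cdot u_i\le p(u_i)$ when $b_i^+\neq0$. For $u\in\mathbb S^+$, it follows that

$$b_i\cdot u-p(u)\le b_i^+\cdot u-1+\varepsilon\le2\varepsilon-|u-u_i|^2/4.$$

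The left side is nonpositive, and $\beta\le2^{11}\varepsilon$ by Proposition B.5. Therefore

$$1=\sum_ie^{(b_i\cdot u-p(u))/\beta}\le C\sum_ie^{-c|u-u_i|^2/\varepsilon}.$$

Integrating over $\mathbb S^+$ gives $1\le Cm\varepsilon^{n/2}$. ∎

### B.6 The cost of small bumps

We first bound the number of peaks of a smooth function. The passage to Taylor polynomials follows Yomdin's method [18].

**Proposition B.6.** *Let $s\ge3$ be an integer, $a,\rho\in(0,1]$, and $\|\Psi\|_{C^s(2B)}\le A$, where $B\subset\mathbb R^n$. Let $Y\subset B$ be $3\rho$-separated, and suppose that*

$$\Psi(y)\le\Psi(z)-a\rho^2/2\qquad\text{whenever }z\in Y,\ |y-z|=\rho.$$

*Then $Y$ is $ca$-separated and $\#Y\le Ca^{-3n/s}$, with constants depending only on $A,s,n$.*

*Proof.* Let $\rho_0=c_0a$ with $c_0$ small. If $\rho\ge\rho_0$, the separation is clear, and we put $B_z=B(z,\rho)$.

If $\rho<\rho_0$, second differences at $z$ and the bound on $D^3\Psi$ give $D^2\Psi\le-aI/2$ on $B(z,4\rho_0)$. The function $\Psi$ has a local maximum $z'$ inside $B(z,\rho)$, and this is its only critical point in $B(z,4\rho_0)$. Distinct $z$ give distinct $z'$. So both the points $z$ and the points $z'$ are $3\rho_0$-separated. In this case put $B_z=B(z',\rho_0)$.

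In both cases the balls $B_z$ are disjoint and have a common radius. The value of $\Psi$ at the center of $B_z$ exceeds its boundary values by at least $a\rho_0^2/4$.

Let $\delta=c_1a^{3/s}$ with $c_1$ small. If the common radius is at least $\delta$, a volume count gives the result. Otherwise cover $B$ by $C\delta^{-n}$ balls of radius $\delta$ centered in $B$. On each concentric ball of radius $3\delta$, the function $\Psi$ is within $a\rho_0^2/20$ of a polynomial of degree less than $s$.

By Sard's theorem, adding an arbitrarily small linear form makes all critical points of this polynomial nondegenerate. By Bézout's theorem there are then at most $s^n$ of them. There is one in $B_z$ for every $z\in Y$ in the ball of radius $\delta$. Hence $\#Y\le C\delta^{-n}$. ∎

We now use the chart $u(x)=(x,\sqrt{1-|x|^2})$ on $D=\{|x|\le1/2\}$, and view functions on $\mathbb S$ as functions of $x$. Let $D_0=\{|x|\le1/10\}$.

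Call $\phi\in C_c^\infty(\{|x|<1/8\})$ *admissible* if $\sup|D^2\phi|<\kappa_1$, in the Frobenius norm. Extend it by zero to $\mathbb S$ and put $h_\phi=h_*+\phi$. We fix $\kappa_1=\kappa_1(d)\le1/10$ so small that $\nabla^2_{\mathbb S}\phi+(1+\phi)I\ge0$ for all admissible $\phi$. Then the extension of $1+\phi$ is convex. So $h_\phi$ is sublinear, with $1/2\le h_\phi\le3$ on $\mathbb S$.

Fix also a smooth function $\psi$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$.

**Proposition B.7.** *For $\eta\in(0,1)$ there is $c_\eta\in(0,1)$, depending only on $\eta$ and $d$, with the following property. Let $\phi_0$ be admissible and $a\in(0,1]$. There is an admissible $\phi$, arbitrarily close to $\phi_0$ in $C^2$, such that the following holds for all sufficiently small $r$. If $Z\subset D_0$ is $3r$-separated and*

$$\tilde\phi=\phi+ar^2\sum_{z\in Z}\psi\Big(\frac{\cdot-z}r\Big) \tag{10}$$

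*is admissible, then every grouped network with $\|q-h_{\tilde\phi}\|_\infty\le c_\eta a^{1+\eta}r^2$ has at least $c_\eta a^\eta\,\#Z$ neurons.*

*Proof.* Fix an integer $s\ge3n/\eta$. Here $c,C$ depend only on $d$ and $\eta$. Until the end of Step 3, $\phi$ is any admissible function with $\|\phi-\phi_0\|_{C^s}\le1$.

Let $\varepsilon=c_2a^{1+\eta}r^2$, with $c_2$ small, and let $q$ have $m$ neurons and error at most $\varepsilon$. We may assume $m\le\#Z\le Cr^{-n}$. Proposition B.5 gives $\gamma\le C\varepsilon$.

For $i\in I_j$, the slope $b_i=\beta_jw_i$ has norm at most $4$, since $b_i\cdot u\le p_j\le q\le4$. Put

$$G_i(x)=b_i\cdot u(x)-1-\phi(x),\qquad\Phi_j=p_j-h_\phi=\beta_j\log\sum_{i\in I_j}e^{G_i/\beta_j}.$$

We have $|D^2G_i|\le C$ on $D$.

**Step 1: assigning each bump to a group.** The functions $\pi_j=e^{(p_j-q)/\gamma}$ sum to $1$. Fix $z\in Z$ and consider the points $y_k=z+\sqrt\varepsilon\,k$, $k\in\mathbb Z^n$, that lie in $D$. Then

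$$\sum_j\sum_k(2+|k|)^{-n-1}\pi_j(y_k)\le C.$$

The groups with $\pi_j(z)\ge1/(2m)$ carry at least half of the mass at $z$. So one of them satisfies $\pi_j(y_k)\le C(2+|k|)^{n+1}\pi_j(z)$ for all $k$. Assign $z$ to this group. Taking logarithms gives

$$(p_j-h_{\tilde\phi})(y)\le(p_j-h_{\tilde\phi})(z)+C\varepsilon\log\big(2+|y-z|/\sqrt\varepsilon\big)$$

at the grid points. By (4), $D^2(p_j-h_{\tilde\phi})\ge-CI$. Interpolating in each grid cube extends the inequality to all $|y|\le1/4$, with a larger $C$.

The function $\tilde\phi-\phi$ attains its maximum $ar^2$ at $z$ and vanishes on $\partial B(z,r)$. Choose $c_2$ so small that $C\varepsilon\log(2+r/\sqrt\varepsilon)\le ar^2/2$ for all $a\in(0,1]$. We obtain

$$\Phi_j(y)\le\Phi_j(z)-ar^2/2\qquad\text{for }|y-z|=r, \tag{11}$$

$$\Phi_j(y)\le\Phi_j(z)+C(r^2+|y-z|^2)\qquad\text{for }|y|\le1/4. \tag{12}$$

From $p_j\le q$ and $\pi_j(z)\ge1/(2m)$, we also get

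$$\Phi_j\le2r^2\ \text{ on }D,\qquad\Phi_j(z)\ge-Cr^2\log(1/r). \tag{13}$$

Let $Z_j$ be the set of points assigned to group $j$, and let $l=\#I_j$. It suffices to prove that $\#Z_j\le Ca^{-\eta}l$. We write $\Phi=\Phi_j$ and $\beta=\beta_j$. Let $\beta_0>0$ be small in terms of $d$, $\eta$ and $\|\phi_0\|_{C^s}$. If $l=1$, then $\Phi=G_i$ does not depend on $\beta$, and we may take $\beta=\beta_0$.

**Step 2: groups with $\beta\le\beta_0$.** Let $t=\max\{r,\sqrt\beta\}$. For $z\in Z_j$, put

$$\mu_i=e^{(G_i(z)-\Phi(z))/\beta},\qquad g_i=\nabla G_i(z)/t.$$

Let $y$ be obtained from $z$ by a step $\pm3\sqrt n\,t$ along a coordinate axis. Since $\beta\le t^2$, Jensen's inequality and (12) give

$$\sum_i\mu_ie^{(G_i(y)-G_i(z))/t^2}\le e^{(\Phi(y)-\Phi(z))/t^2}\le C.$$

Expanding $G_i$ to first order and summing over these $2n$ points yields

$$\sum_i\mu_ie^{3|g_i|}\le C. \tag{14}$$

We claim that $Z_j$ is covered by $Cl$ balls of radius $t$ centered in $Z_j$. This is clear if $l\ge t^{-n}$, so assume $l<t^{-n}$. By (14), some $i$ has both $\mu_i\ge1/(2l)$ and $|g_i|\le C$. By (13), it satisfies $G_i(z)\ge-Ct^2\log(1/t)$. The identity

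$$\frac{b_{i,d}}{\sqrt{1-|z|^2}}=1+(\phi+G_i)(z)-z\cdot\nabla(\phi+G_i)(z)$$

then shows that the last coordinate $b_{i,d}$ is at least $1/2$. So $D^2G_i\le-I/4$ on $D$, and the set $\{x\in D:|\nabla G_i(x)|\le Ct\}$ has diameter $O(t)$. Every $z\in Z_j$ lies in one of at most $l$ such sets, which proves the claim.

If $t=r$, each of these balls contains one point of $Z$. If $t=\sqrt\beta>r$, consider for $z\in Z_j$ the function

$$\Psi(\xi)=\frac{\Phi(z+t\xi)-\Phi(z)}{t^2}=\log\sum_i\mu_ie^{g_i\cdot\xi+R_i(\xi)},$$

where $R_i$ is the rescaled first-order Taylor remainder of $G_i$. The choice of $\beta_0$ ensures $\|R_i\|_{C^s(2B)}\le C$.

By (14), the sum inside the logarithm is bounded in $C^s(2B)$. By (14) and Jensen's inequality, it is also bounded below by $c$. Thus $\|\Psi\|_{C^s(2B)}\le C$. By (11) and Proposition B.6 with $\rho=r/t$, the ball $B(z,t)$ contains at most $Ca^{-\eta}$ points of $Z_j$. Hence $\#Z_j\le Ca^{-\eta}l$.

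**Step 3: groups with $\beta>\beta_0$ and $l\ge2$.** The Cauchy–Schwarz inequality gives $2\beta\log l\le p_j(u)+p_j(-u)\le8$, so $\beta\le6$.

Since $\beta>\beta_0$ and $|b_i|\le4$, the norm $\|\Phi\|_{C^s(D)}$ is bounded in terms of $d$, $\eta$ and $\phi_0$, independently of $l$. Apply Proposition B.6 to $100\,\Phi(\cdot/10)$ with $\rho=10r$. It shows that $Z_j$ is $\delta_0$-separated and has at most $L$ points, where $\delta_0>0$ and the integer $L$ depend only on $d,\eta,a,\phi_0$. This settles the case $l\ge L$.

For the remaining groups we use a standard transversality argument. Let $U=\{|x|<1/9\}$. We choose $\phi$ so that

$(*)$ for $l<L$, no plain network with $l$ neurons agrees with $1+\phi$ to first order at $dl+2$ distinct points of $U$.

Take $\phi=\phi_0+\chi P$. Here $\chi\in C_c^\infty(\{|x|<1/8\})$ equals $1$ on $U$, and $P$ lies in the space $\mathcal P$ of polynomials of degree at most $2(dL+2)$.

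The values and gradients of $P$ at $N=dl+2$ distinct points can be prescribed freely. So the tuples consisting of $P$, the $dl+1$ network parameters and $N$ distinct points of first-order contact form a manifold of dimension

$$\dim\mathcal P+(dl+1)+nN-(n+1)N=\dim\mathcal P-1.$$

Its projection to $\mathcal P$ has measure zero. Thus $(*)$ holds for some arbitrarily small $P$, which we fix.

For all small $r$, we then have $\#Z_j\le dl+1$ whenever $l<L$. Otherwise, take counterexamples with $r\to0$. Along a subsequence, $l$ is constant, and the scale $\beta\in[\beta_0,6]$, the slopes and $dl+2$ points of $Z_j$ converge. The limit points lie in $D_0$ and are $\delta_0$-separated. By (13), the limit of $\Phi$ is nonpositive on $D$ and vanishes at these points. Its gradient vanishes there too, contradicting $(*)$.

Summing over all groups gives $\#Z\le Ca^{-\eta}m$. ∎

### B.7 Proof of Theorem 2.2(ii) and (iii)

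Fix $\eta\in(0,1)$. Let $a_k,v_k\in(0,1]$, $k\ge1$, be such that $\sup a_k$ and $\sum a_k^2v_k$ are small in terms of $d$. Starting from $\phi_0=0$, we construct admissible functions with

$$\int|D^2\phi_k|^2\le C_2\sum_{i\le k}a_i^2v_i, \tag{15}$$

where $C_2$ depends only on $d$.

Given $\phi_{k-1}$, let $\phi$ be a close perturbation provided by Proposition B.7 with $a=a_k$. By (15) and Chebyshev's inequality, the set $\{x\in D_0:|D^2\phi(x)|\le\kappa_1/4\}$ fills at least half of $D_0$. For small $r$, it therefore contains a $3r$-separated set $Z$ with $\#Z=\lceil c(d)v_kr^{-n}\rceil$.

Define $\phi_k$ by (10). It is admissible, because $a_k$ is small and $|D^2\phi|\le\kappa_1/2$ on the supports of the bumps when $r$ is small.

The Hessian of the sum of the bumps has squared $L^2$ norm at most $C(d)a_k^2v_k$. Its scalar product with $D^2\phi$ tends to $0$ with $r$, after two integrations by parts. So (15) holds at step $k$ if $\phi$ is close enough to $\phi_{k-1}$ and $r$ is small enough.

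Put $\varepsilon_k=c_\eta a_k^{1+\eta}r^2$ and $m_k=\lfloor c_\eta a_k^\eta\,\#Z/2\rfloor$. Proposition B.7 gives $e_{m_k}(h_{\phi_k})\ge\varepsilon_k$. By reducing the perturbation and then $r$, we can make $m_k$ as large as we like. We arrange that $m_1\ge2$ and, for $k\ge2$,

$$m_k\ge2m_{k-1},\qquad\sup|\phi_k-\phi_{k-1}|\le2^{-k}\min_{i<k}\varepsilon_i.$$

The functions $h_{\phi_k}$ then converge uniformly on $\mathbb S$ to a sublinear function $h\ge1/2$, which represents some $K\in\mathcal K$. Since $\|h-h_{\phi_k}\|_\infty\le\varepsilon_k/2$, we have $e_{m_k}(h)\ge\varepsilon_k/2$. Consequently, with $c=c(d,\eta)$,

$$m_k^{2/n}E_{m_k}(K)\ge c\,a_k^{1+3\eta}v_k^{2/n}. \tag{16}$$

Sum (3) over the disjoint ranges $m_k/2<m\le m_k$. By monotonicity of $E_m$, the series is at least a positive multiple of

$$\sum_ka_k^{\alpha(1+3\eta)}v_k^{2\alpha/n}. \tag{17}$$

**Case $\alpha<2$.** Choose $\eta$ with $\alpha(1+3\eta)<2$. Take $v_k=1$ and $a_k=c'k^{-1/(\alpha(1+3\eta))}$.

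**Case $\alpha<n/2$.** Take any $\eta$, $a_k=c'$ and $v_k=k^{-n/(2\alpha)}$.

In both cases the smallness assumptions hold for small $c'$, and (17) is a multiple of the harmonic series. This proves (ii).

For (iii), use any permitted sequences $a_k,v_k$. At step $k$, take $m_k$ so large that $\delta_{m_k}$ is smaller than the right side of (16). ∎
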